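# An Inadmissibility Theorem for Kernel Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized representer theorem allows the quadratic regularizer of a kernel method to be replaced by any strictly increasing function $g$ of the norm. We ask which of the resulting least squares estimators cannot be uniformly improved under Gaussian noise of known variance. If the Gram matrix has two distinct nonzero eigenvalues, only the quadratic regularizers qualify. For every other $g$, the estimator is not the posterior mean of any prior, and another kernel expansion has strictly smaller risk at every regression function. The same holds for every data-dependent choice of the ridge parameter. Both results follow from a geometric criterion, which we prove for a wide class of families of linear smoothers: a family can be tuned to give a nonlinear admissible estimator if and only if it contains a line segment.

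## 1 Introduction

Schölkopf, Herbrich, Smola and Williamson [17] showed that the representer theorem of Kimeldorf and Wahba [13] survives when the regularizer $\lambda\|f\|^2$ is replaced by $g(\|f\|)$, for any strictly increasing $g$. They also read $\exp(-g(\|f\|))$ as a prior, and the minimizer as a posterior mode. For quadratic $g$ and squared loss, more is true: the minimizer is a posterior *mean* [12], and therefore no other estimator is uniformly better.

Which of the new regularizers share this property? We show that none does, unless all nonzero eigenvalues of the Gram matrix coincide. A nonquadratic $g$ amounts to a rule for choosing the ridge parameter from the data, and every such rule can be improved because the path of ridge estimators is curved.

The rest of this section collects the notions we need. Section 2 contains the two theorems, their proofs and some examples, and Section 3 discusses their scope.

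### 1.1 Admissible Estimators

Let $k$ be a real positive definite kernel on a set $\mathcal X$, with reproducing kernel Hilbert space $H_k$ and norm $\|\cdot\|$. Fix $x_1,\dots,x_m\in\mathcal X$, with Gram matrix $K$. We observe

$$y\sim N(\mu,I),\qquad \mu=(f^*(x_1),\dots,f^*(x_m))^\top . \tag{1}$$

Any known noise variance can be rescaled to 1. As $f^*$ ranges over $H_k$, the vector $\mu$ ranges over the column space $V$ of $K$. We write $P$ for the orthogonal projection onto $V$, and $|\cdot|$ for the Euclidean norm. The transpose $\top$ involves no conjugation, even for complex vectors.

**Definition 1 (Admissibility)** *An estimator is a measurable map $\delta:\mathbb R^m\to\mathbb R^m$. Its risk is $R(\mu,\delta)=\mathbf E_\mu|\delta(y)-\mu|^2$. It is* inadmissible *if some $\delta'$ satisfies $R(\mu,\delta')\le R(\mu,\delta)$ for all $\mu\in\mathbb R^m$, with strict inequality for at least one $\mu$. Otherwise it is* admissible.

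We identify estimators that agree almost everywhere. If $\delta$ has finite risk and $\delta'$ improves on it as above, then

$$R\left(\mu,\tfrac{\delta+\delta'}2\right)\le R(\mu,\delta)-\tfrac14\mathbf E_\mu|\delta-\delta'|^2<R(\mu,\delta)\quad\text{for every }\mu . \tag{2}$$

For $\mu\in V$, projecting onto $V$ does not increase the loss. The improved estimator can thus be taken to be the vector of values of an expansion $\sum_i\alpha_i(y)k(\cdot,x_i)$.

**Definition 2 (Generalized Bayes estimator)** *An estimator is* generalized Bayes *if it equals $\nabla\log L$, where*

$$L(y)=\int\exp\left(\mu^\top y-\tfrac12|\mu|^2\right)d\pi(\mu) \tag{3}$$

*for a nonzero positive measure $\pi$ such that the integral is finite for all $y\in\mathbb R^m$.*

This is the posterior mean under the possibly improper prior $\pi$. The function $L$ extends to an entire function on $\mathbb C^m$.

We use Brown's theorem [5, Theorem 3.1.1]: *in the model (1), every admissible estimator is generalized Bayes.* Conversely, the posterior mean under a probability measure with finite second moments is the unique minimizer of the average risk, and is therefore admissible. If the prior is concentrated on $V$, this remains true when $\mu$ is restricted to $V$.

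### 1.2 Families of Smoothers

A *smoother* is a real symmetric $m\times m$ matrix with eigenvalues in $[0,1]$. A *segment* is a set $\{(1-t)A_0+tA_1:0\le t\le1\}$ with $A_0\ne A_1$.

**Definition 3 (Tuned estimator)** *An estimator $\delta$ is* tuned from *a family $\mathcal S$ of smoothers if, for almost every $y$, there is an $S\in\mathcal S$ with $\delta(y)=Sy$.*

Nothing is assumed about how $S$ is selected. The basic family is the *ridge path*

$$S_\lambda=K(K+\lambda I)^{-1}\quad(0<\lambda<\infty),\qquad S_0=P,\qquad S_\infty=0. \tag{4}$$

Suppose $\kappa_1\neq\kappa_2$ are nonzero eigenvalues of $K$. The corresponding eigenvalues of $S_\lambda$ satisfy

$$s_2=\frac{\kappa_2s_1}{\kappa_1+(\kappa_2-\kappa_1)s_1}. \tag{5}$$

This function of $s_1$ is strictly convex or strictly concave, and $s_1$ determines $\lambda$. Hence the ridge path contains no segment.

**Definition 4 (Regular family)** *A* patch *with $p\ge0$ parameters is a real analytic map from an open subset of $\mathbb R^p$ to the smoothers. It is* rich *if, at every parameter value, every nonzero matrix in the complex span of its first and second partial derivatives has rank at least $(7p^2+11p)/2$. A family $\mathcal S$ of smoothers is* regular *if one of the following holds.*

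*(I) $\mathcal S$ is closed and its members commute.*

*(II) $\mathcal S$ is the union of the images of countably many patches, each of which is rich or has at most one parameter.*

Type (I) covers spectral filters of a fixed Gram matrix, with any number of parameters. Type (II) allows the kernel itself to be tuned. The rank bound in it does not depend on $m$.

We shall use the fact that the common zero set of finitely many real analytic functions is a countable union of analytic submanifolds [4]. We also use elementary facts about complex algebraic sets [18].

## 2 The Inadmissibility Theorem

Our first result answers the question of the introduction.

**Theorem 5 (Inadmissibility of Nonquadratic Regularizers)** *Let $K$ have at least two distinct nonzero eigenvalues, and let $g:[0,\infty)\to\mathbb R$ be strictly increasing. Let $\delta$ be an estimator such that, for almost every $y$, $\delta(y)$ is the vector of values at $x_1,\dots,x_m$ of a minimizer over $H_k$ of*

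$$\sum_{i=1}^m(y_i-f(x_i))^2+g(\|f\|). \tag{6}$$

*Then the following are equivalent:*

*(i) $\delta$ is admissible;*

*(ii) $\delta$ is generalized Bayes;*

*(iii) $g(t)=g(0)+\lambda t^2$ for some $\lambda>0$ and all $t\ge 0$.*

*If they fail, some estimator of the form $\sum_i\alpha_i(y)k(\cdot,x_i)$ has strictly smaller risk than $\delta$ for every $f^*\in H_k$.*

We deduce it from a statement about arbitrary tuning rules.

**Theorem 6 (Segment Criterion)** *Let $\mathcal S$ be a family of smoothers.*

*(a) If $\mathcal S$ is regular and contains no segment, then every generalized Bayes estimator tuned from $\mathcal S$ is linear. For type (I), its matrix belongs to $\mathcal S$.*

*(b) If $\mathcal S$ contains a segment whose endpoints have eigenvalues in $[0,1)$, then some nonlinear admissible estimator is tuned from $\mathcal S$.*

*In particular, a regular family with eigenvalues in $[0,1)$ has a nonlinear admissible tuned estimator if and only if it contains a segment.*

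We first relate these statements to earlier work. The admissible linear estimators were determined by Cohen [6]. The closest work on nonlinear ones is that of Berger and Srinivasan [3]. They derived necessary conditions for estimators in a particular class to be generalized Bayes up to smoothing, and applied them to adaptive ridge regression. Like them, we prove inadmissibility by ruling out (3).

The familiar consequences of (3), that $\delta$ is analytic and is the gradient of a convex function, do not suffice here. The minimizers of (6) always form a subgradient field of a convex function (see [9]), and they are analytic for regularizers such as $g(t)=t^2+t^4$. The obstruction we find lies at complex values of $y$. To our knowledge, Theorem 5 and Theorem 6(a) are new.

Part (b) uses the known device of mixing Gaussian priors [19]. The generalized Bayes ridge-type estimators of Maruyama and Strawderman [15], for example, apply matrices $I-tC^{-1}$ with $C$ fixed and $t$ data-dependent, and so move along a line. Part (a) shows that, in our model, such straight pieces cannot be avoided.

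Gribonval [8] showed that every posterior mean in (1) solves some penalized least squares problem; Theorem 5 determines when the penalty can be $g(\|f\|)$. The converse results of [2, 7] characterize the regularizers that have a representer theorem, and [2] uses the word "admissible" for that property. Amini [1] improves on kernel ridge regression in maximum risk, as opposed to pointwise risk. Lee et al. [14] characterize Gaussian processes by a factorization of the posterior for all designs.

The proof borrows the idea that a ruled object without focal points must be degenerate, as in [11]. It also needs the following lemma, a form of the classical linearity of contact loci (cf. [10]).

**Lemma 7 (Segments from degenerate curvature)** *Let $\theta\mapsto S(\theta)$ be an analytic immersion of a nonempty open set $\Theta\subset\mathbb R^r$, $r\ge1$, into the real symmetric matrices. Suppose that the $r\times r$ matrix*

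$$Q(\theta,N)=\big(\operatorname{tr}(N\,\partial_j\partial_lS(\theta))\big)_{jl} \tag{7}$$

*is singular whenever $N$ is real symmetric and $\operatorname{tr}(N\,\partial_jS(\theta))=0$ for all $j$. Then $S(\Theta)$ contains a segment.*

**Proof.** The pairs $(\theta,N)$ in the hypothesis form a manifold of dimension $e=m(m+1)/2$. On it, the differential of $\Gamma(\theta,N)=N$ has kernel $\{(v,0):Q(\theta,N)v=0\}$. Choose $(\theta_0,N_0)$ where this kernel has the smallest dimension, say $d\ge1$. By the constant rank theorem, $\Gamma$ is locally a submersion onto a manifold $\mathcal Z$ of dimension $e-d$, with connected fibres of dimension $d$.

The function $\operatorname{tr}(NS(\theta))$ has differential $(v,\dot N)\mapsto\operatorname{tr}(\dot NS(\theta))$. It is therefore constant on the fibres, and equals $\chi\circ\Gamma$ for a smooth function $\chi$ on $\mathcal Z$. For all $(\theta,N_0)$ in the fibre over $N_0$ and all $\dot N$ tangent to $\mathcal Z$ at $N_0$, we obtain $\operatorname{tr}(\dot NS(\theta))=d\chi_{N_0}(\dot N)$. Thus $S$ immerses this $d$-dimensional fibre into an affine space of dimension $d$. Its image contains an open subset of that space. ■

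**Proof of Theorem 6.** We begin with (b). Let $A_0,A_1$ be the endpoints. Under the prior $N(0,A_i(I-A_i)^{-1})$, the posterior mean is $A_iy$, and $y$ has law $N(0,(I-A_i)^{-1})$. The equal mixture of these two priors therefore has the posterior mean

$$(1-w(y))A_0y+w(y)A_1y,\qquad\frac{w(y)}{1-w(y)}=c\exp\left(\tfrac12y^\top(A_1-A_0)y\right), \tag{8}$$

with $c>0$. This estimator is admissible and tuned from $\mathcal S$. It is nonlinear along any ray on which $y^\top(A_1-A_0)y\ne0$.

For (a), let $\delta=\nabla\psi$, with $\psi=\log L$, be tuned from a regular family $\mathcal S$. Assume that the conclusion fails. We shall find a segment in $\mathcal S$.

*Step 1: a local parametrization.* We first find an analytic map $y\mapsto A(y)\in\mathcal S$, on a nonempty open set, with $\nabla\psi(y)=A(y)y$.

For type (I), choose orthonormal coordinates in which all members of $\mathcal S$ are diagonal. On the open positive orthant put $A(y)=\operatorname{diag}(\partial_i\psi(y)/y_i)$. This lies in $\mathcal S$ for almost all $y$, and hence for all $y$, since $\mathcal S$ is closed.

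For type (II), there is a patch $\eta\mapsto\tilde S(\eta)$ for which the projection of $\{(y,\eta):\nabla\psi(y)=\tilde S(\eta)y\}$ to $\mathbb R^m$ is not a null set. This analytic set is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them. It then has a local analytic section $y\mapsto(y,\eta(y))$, and we put $A(y)=\tilde S(\eta(y))$.

Now apply the constant rank theorem to the map $y\mapsto A(y)$, near a point where its differential has maximal rank $r$. If $r=0$, then $\nabla\psi(y)=Ay$ for a fixed $A\in\mathcal S$ on an open set, hence everywhere, contrary to our assumption. So $r\ge1$, and on an open set $U$ we have

$$\nabla\psi(y)=S(\theta(y))\,y. \tag{9}$$

Here $y\mapsto\theta(y)$ is an analytic submersion onto an open set $\Theta\subset\mathbb R^r$ with connected fibres, and $S:\Theta\to\mathcal S$ is an analytic immersion. For type (II), $S$ is the composition of $\tilde S$ with an analytic map. Hence $r\le p$, and the first and second derivatives of $S$ lie in the span of those of $\tilde S$.

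*Step 2: continuation along level sets.* By (9), the function $\psi(y)-\frac12y^\top S(\theta(y))y$ has differential $-\frac12\sum_j(y^\top\partial_jS\,y)\,d\theta_j$. It is thus constant on the fibres, and equals $h(\theta(y))$ for an analytic $h$. Put $F(y,\theta)=\frac12y^\top S(\theta)y+h(\theta)$. Since the $d\theta_j$ are linearly independent,

$$\psi(y)=F(y,\theta(y)),\qquad \partial_\theta F(y,\theta(y))=0. \tag{10}$$

Fix $\theta_0\in\Theta$, and write $S_j,S_{jl},h_j,h_{jl}$ for derivatives at $\theta_0$. For $y\in\mathbb C^m$ define the matrices

$$B(y)=(S_1y,\dots,S_ry),\qquad M(y)=\left(\tfrac12y^\top S_{jl}y+h_{jl}\right)_{jl},$$

of sizes $m\times r$ and $r\times r$, and let

$$Y=\left\{y\in\mathbb C^m:\tfrac12y^\top S_jy+h_j=0\text{ for }j=1,\dots,r\right\}.$$

Call $y_0\in U$ a *base point* if $\theta(y_0)=\theta_0$ and $B(y_0)$ has rank $r$. At a base point, differentiating the second equation of (10) gives $B^\top+M\,D\theta=0$, where $D$ denotes the Jacobian. Hence $M_0=M(y_0)$ is invertible.

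Equations (9) and (10) extend holomorphically to a complex neighbourhood of $y_0$. By uniqueness in the implicit function theorem, $\theta(y)=\theta_0$ for all $y\in Y$ near $y_0$. At these points we have $D\theta=-M^{-1}B^\top$, and

$$L(y)=\exp F(y,\theta_0), \tag{11}$$

$$\nabla^2\psi(y)=S(\theta_0)-B(y)M(y)^{-1}B(y)^\top. \tag{12}$$

Consider any holomorphic map from a connected complex manifold into $Y$ whose image contains $y_0$. Since $L$ is entire, (11) persists along this map, and so *$L$ has no zero on the image*. Consequently $\nabla^2\psi=\nabla^2L/L-\nabla L\,\nabla L^\top/L^2$ is holomorphic along the map, and (12) persists as an identity of meromorphic functions.

The remaining steps show that, in the absence of segments, $M^{-1}$ would have a pole that this continuation does not permit.

*Step 3: commuting families.* Write $S(\theta)=\operatorname{diag}(s(\theta))$ and $T=Ds(\theta_0)$. Then $T$ has rank $r$ and $B(y)=\operatorname{diag}(y)T$. As $U$ lies in the positive orthant, every $y_0$ with $\theta(y_0)=\theta_0$ is a base point.

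We have $|\partial_i\psi(y)|\le|y_i|$ on $\mathbb R^m$. Thus $\partial_iL$ vanishes on $\{y_i=0\}$, and $\partial_iL/y_i$ is entire. The map $u$ with components $u_i=(\partial_iL/y_i)/L$ is therefore holomorphic wherever $L\ne0$. On $U$ it equals $s\circ\theta$.

Suppose that $Q=Q(\theta_0,N)$ is invertible for some $N$ as in Lemma 7. For small $\varepsilon>0$, the functions

$$y_i(t)=\big(y_{0,i}^2+2tN_{ii}\big)^{1/2}$$

are holomorphic on the connected dense set $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge\varepsilon\}$. For every diagonal matrix $A$,

$$\tfrac12y(t)^\top Ay(t)=\tfrac12y_0^\top Ay_0+t\operatorname{tr}(NA).$$

Hence $y(t)\in Y$ and $M(y(t))=M_0+tQ$. By Step 2,

$$Du(y(t))=-T(M_0+tQ)^{-1}T^\top\operatorname{diag}(y(t)), \tag{13}$$

first for small $t$, and then by continuation on $\Omega$.

The polynomial $\det(M_0+tQ)$ has degree $r\ge1$, so it has a root $t_*$. Let $t\to t_*$ within $\Omega$. Then $y(t)$ stays bounded and, by (11), $L(y(t))$ stays away from zero. So the left side of (13) stays bounded.

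On the other hand, $T$ has a left inverse, so some entry of $T(M_0+tQ)^{-1}T^\top$ has a pole at $t_*$. Also $|y_i(t)|\ge c|t-t_*|^{1/2}$ near $t_*$, for all $i$ and some $c>0$. The right side of (13) is therefore unbounded, a contradiction. Since $\theta_0$ was arbitrary, Lemma 7 gives a segment.

*Step 4: rich patches.* We use the following dimension count. Suppose that every nonzero member of a $d$-dimensional complex space of linear maps has rank at least $\rho$. Then the union of the kernels of these members is an algebraic set of codimension at least $\rho-d+1$, since the kernels are indexed by a projective space of dimension $d-1$.

Let $O$ be the complex span of the $S_j$ and $S_{jl}$, and let $n=\dim O\le r(r+3)/2$. Every nonzero member of $O$ has rank at least

$$(7r^2+11r)/2\ \ge\ r+3n+2r^2. \tag{14}$$

By the dimension count, $B(y)$ has rank $r$ outside an algebraic set of codimension greater than $r$. This set cannot contain the real $(m-r)$-dimensional fibre over $\theta_0$. So there is a base point $y_0$. Choose a matrix $Z$ with $ZB(y_0)=I$, and put

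$$W=\{w\in\mathbb C^m:\ ZB(w)=0,\ \ w^\top Ay_0=0\text{ for all }A\in O\}.$$

This subspace has codimension at most $n+r^2$. By (14), every nonzero $A\in O$ restricts to a bilinear form of rank at least $r+n$ on $W$.

Define $q:W\to O^*$ by $q(w)(A)=\frac12w^\top Aw$. Its differential fails to be surjective at $w$ exactly when $w$ lies in the kernel of one of these restricted forms. This happens on a set of codimension at least $r+1$. Let $\mathcal N\subset O^*$ be the annihilator of $S_1,\dots,S_r$. The cone $q^{-1}(\mathcal N)$ is defined by $r$ equations, so it has codimension at most $r$, and $q$ is a submersion at one of its points. Hence $q(W)$ contains a nonempty open subset of $\mathcal N$.

Suppose that $Q(\theta_0,N)$ is invertible for some $N$ as in Lemma 7. Then the polynomial $\nu\mapsto\det(\nu(S_{jl}))_{jl}$ does not vanish identically on $\mathcal N$. So there is a $w\in W$ with $q(w)\in\mathcal N$ for which $Q'=(\frac12w^\top S_{jl}w)_{jl}$ is invertible.

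The complex line $y(t)=y_0+tw$ lies in $Y$. Along it we have $M(y(t))=M_0+t^2Q'$ and $ZB(y(t))=I$. By (12),

$$(M_0+t^2Q')^{-1}=Z\big(S(\theta_0)-\nabla^2\psi(y(t))\big)Z^\top .$$

The right side is entire in $t$, whereas $\det(M_0+t^2Q')$ has a root. This is a contradiction, and Lemma 7 again gives a segment.

*Step 5: patches with one parameter.* Here $r=1$, and we take $\Theta$ to be an interval. If $h$ were constant, (9) and (10) would give $y^\top\nabla\psi=2(\psi-h)$ on $U$, hence on $\mathbb R^m$. Comparing Taylor series at 0 would show that $\psi-h$ is a quadratic form, so that $\delta$ is linear. We may thus shrink $\Theta$ and reparametrize so that $h(\theta)=-\theta$.

Put $q_\theta(y)=\frac12y^\top S'(\theta)y$, and let a dot denote $\partial/\partial\theta$. For each fixed $\theta$ we have $Y=\{q_\theta=1\}$ and $M=\dot q_\theta$, and $B(y)\ne0$ throughout $Y$. The smooth quadric $Y$ is connected, unless it consists of two hyperplanes exchanged by $y\mapsto-y$.

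By (12), $M$ has no zero on the component containing a base point. Being even, it has no zero on $Y$. By homogeneity, every complex zero of $\dot q_\theta$ is then a zero of $q_\theta$. The Nullstellensatz shows that every irreducible factor of $\dot q_\theta$ divides $q_\theta$. So either $\dot q_\theta$ is a multiple of $q_\theta$, or

$$\dot q_\theta=\pm\ell_1^2,\qquad q_\theta=\ell_1\ell_2, \tag{15}$$

with linearly independent real linear forms $\ell_1,\ell_2$. If the first alternative holds for all $\theta$, then $S'(\theta)$ has constant direction, and we have our segment. It remains to rule out the second.

Suppose (15) holds at some $\theta$. It then holds on an interval, with $\ell_1,\ell_2$ analytic in $\theta$. From $\dot\ell_1\ell_2+\ell_1\dot\ell_2=\pm\ell_1^2$ we see that $\ell_1$ divides $\dot\ell_1$, so $\ell_1$ has constant direction. In suitable fixed linear coordinates $(a,b,\dots)$ on $\mathbb R^m$, therefore,

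$$q_\theta=ab+\tau(\theta)a^2,\qquad \tfrac12y^\top S(\theta)y=q_*(y)+\theta ab+\beta(\theta)a^2 .$$

Here $\dot\tau\ne0$, $\dot\beta=\tau$, and $q_*$ is a fixed quadratic form. By (10), we have locally

$$b=1/a-\tau a,\qquad\psi-q_*=a^2(\beta-\theta\tau).$$

Write $\beta-\theta\tau=\Phi(\tau)$. Then $\Phi'(\tau)=-\theta$, so $\Phi'$ is not constant.

Freeze the other coordinates, and let $E(a,b)=Le^{-q_*}$. This function is entire, $E(0,0)>0$, and

$$E(a,1/a-\tau a)=\exp(a^2\Phi(\tau)).$$

This identity holds for $(a,\tau)$ in a real rectangle. By continuation in $a$, it holds for all $a\in\mathbb C\setminus\{0\}$ and all $\tau$ in an interval. Hence

$$\varphi(\tau)=-\frac{\partial_bE}{aE}(a,1/a-\tau a)$$

is a meromorphic extension of $\Phi'$ to $\mathbb C$, and it does not depend on $a$.

For every $a$, the function $a^2\varphi$ is a logarithmic derivative in $\tau$, so its residues are integers and its poles are simple. Varying $a$ shows that $\varphi$ is entire. Taking $\tau=a^{-2}$ and letting $a\to0$ in $\mathbb C$ gives $\varphi(\tau)=O(|\tau|^{1/2})$ at infinity. By Liouville's theorem $\varphi$ is constant, a contradiction. ■

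**Proof of Theorem 5.** Brown's theorem gives (i) ⇒ (ii). Under (iii), $\delta(y)=S_\lambda y$ is the posterior mean for the prior $N(0,K/\lambda)$, which gives (i).

Next we show that $\delta$ is always tuned from the ridge path. By [17, Theorem 4], any minimizer of (6) is an expansion $\sum_i\alpha_ik(\cdot,x_i)$. The expansion with values $v\in V$ has squared norm $v^\top K^+v$, where $K^+$ is the pseudoinverse. Let the minimizer have norm $t$. Since $g$ is increasing, its vector of values minimizes $|y-v|^2$ over $\{v\in V:v^\top K^+v\le t^2\}$. If $t=0$, then $v=S_\infty y$. Otherwise there is a Lagrange multiplier $\lambda\ge0$ with $v+\lambda K^+v=Py$, that is, $v=S_\lambda y$. In particular $\delta$ has finite risk, and the last assertion of the theorem follows from (2).

Now assume (ii). The ridge path is of type (I) and, by (5), contains no segment. Theorem 6 gives a fixed $\lambda\in[0,\infty]$ with $\delta(y)=S_\lambda y$ almost everywhere. We have $\lambda<\infty$, because any fixed nonzero expansion gives a smaller value of (6) than $f=0$ for all $y$ in a half-space.

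By Fubini's theorem in polar coordinates, there is a $y_1$ with the following properties. The vector $v_1=S_\lambda y_1$ satisfies $v_1^\top K^+v_1=1$, and $tv_1$ is optimal for the data $ty_1$ for all $t$ in a dense set $J\subset(0,\infty)$. Note that $(y_1-v_1)^\top v_1=\lambda$. Comparing $tv_1$ with $sv_1$ gives

$$g(t)\le g(s)+2\lambda t(t-s)+|v_1|^2(t-s)^2\qquad(t\in J,\ s\ge0).$$

In terms of $\tilde g(t)=g(t)-\lambda t^2$, this reads

$$\tilde g(t)\le\tilde g(s)+(\lambda+|v_1|^2)(t-s)^2 . \tag{16}$$

Summing (16) in both directions over fine partitions with points in $J$ shows that $\tilde g$ equals a constant $c$ on $J$. Monotonicity of $g$ gives $g(t)=c+\lambda t^2$ for all $t>0$, and $g(0)\le c$. Taking $s=0$ and $t\to0$ in (16) gives $g(0)\ge c$. Finally, $\lambda>0$ because $g$ is strictly increasing. ■

**Remark 8 (Role of the hypotheses)** *The eigenvalue condition in Theorem 5 is exact for $K\neq0$. Suppose $K=\kappa P$, and take $A_i=s_iP$ in (8), with $0<s_0<s_1<1$. The resulting admissible estimator points along $Py$ and has length $\zeta(|Py|)$. Here $\zeta$ is a nonlinear increasing bijection of $[0,\infty)$ with $\zeta(u)<u$ for $u>0$. As in [8], differentiating along the ray through $Py$ shows that this estimator minimizes (6) for*

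$$g(t)=2\int_0^{\sqrt\kappa\,t}(\zeta^{-1}(u)-u)\,du,$$

*which is strictly increasing and not quadratic.*

*Regularity cannot be dropped from Theorem 6(a) either. For $m\ge2$, let $\mathcal S$ be the sphere of Frobenius radius $1/4$ about $I/2$ in the symmetric matrices. It contains no segment. Take (8) for a segment inside the sphere. For each $y$, we can move the selected matrix onto the sphere by adding a matrix $vv^\top$ with $v\perp y$, and this does not change the estimate.*

**Remark 9 (Error in the kernel norm)** *The improvement carries over to the norm of $H_k$, by a device of Shinozaki (see [16]). Let $\hat f$ have values $\delta$, let $\delta'$ have strictly smaller risk everywhere, and put $\Delta=\delta'-\delta$. Let $1/\varepsilon$ be the largest eigenvalue of $K$. Then $\tilde f=\hat f+\varepsilon\sum_i\Delta_ik(\cdot,x_i)$ satisfies*

$$\|\tilde f-f^*\|^2-\|\hat f-f^*\|^2=2\varepsilon\Delta^\top(\delta-\mu)+\varepsilon^2\Delta^\top K\Delta\le\varepsilon\left(|\delta'-\mu|^2-|\delta-\mu|^2\right),$$

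*and the right side has negative expectation for every $f^*\in H_k$.*

We now apply Theorem 6 to some common tuning procedures.

**Example 10 (Ridge Regression and Splines)** *Let $K$ have two distinct nonzero eigenvalues. If $y\mapsto S_{\lambda(y)}y$ is admissible, then $\lambda(y)$ is almost everywhere constant, because $\lambda\mapsto S_\lambda y$ is injective when $Py\ne0$. This covers cross-validation, marginal likelihood and unbiased risk estimation. It also covers every smoothed or otherwise modified version of them that still returns a value of $\lambda$.*

*With an unregularized parametric part, as in [17, Theorem 5], the smoothers are $\Pi+\tilde K(\tilde K+\lambda I)^{-1}$. Here $\Pi$ projects onto the values of the parametric functions, and $\tilde K=(I-\Pi)K(I-\Pi)$. The same conclusion holds if $\tilde K$ has two distinct nonzero eigenvalues.*

**Example 11 (Any Single Hyperparameter)** *Let a smoother depend analytically on a parameter in an open interval. If the family contains a segment, it meets a line at uncountably many parameter values, and so lies entirely in that line. For any other such family, all admissible tuned estimators are linear. An instance is early stopping of gradient flow, with smoothers $I-e^{-tK}$. Their eigenvalues satisfy $1-s_2=(1-s_1)^{\kappa_2/\kappa_1}$, so the family is curved when $\kappa_1\ne\kappa_2$.*

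**Example 12 (Width and Ridge Parameter of a Gaussian Kernel)** *Let $m\ge34$, let the inputs lie in a Euclidean space, and put $d_{ij}=|x_i-x_j|^2$. Assume that the $d_{ij}$ with $i<j$ are linearly independent over $\mathbb Q$. This holds for almost every choice of inputs, since they are linearly independent as polynomials. Let $K_\gamma=(e^{-\gamma d_{ij}})_{ij}$. Then every admissible estimator tuned from*

$$\mathcal S=\{K_\gamma(K_\gamma+\lambda I)^{-1}:\lambda,\gamma>0\}$$

*is linear.*

**Proof.** We first show that $\mathcal S$ contains no segment. Along a segment with parameter $t$, the entries of $(I-S)^{-1}-I=K_\gamma/\lambda$ are rational in $t$. Hence so are $\varphi_j=e^{-\gamma d_{1j}}$, and

$$d_{13}\,\varphi_2'/\varphi_2=d_{12}\,\varphi_3'/\varphi_3 .$$

Logarithmic derivatives have integer residues, and $d_{12}/d_{13}$ is irrational. So $\varphi_2$ has no zeros or poles in $\mathbb C$, and $\gamma$ is constant. The segment would then lie in the ridge path of a nonsingular Gram matrix that is not a multiple of $I$, contrary to (5).

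Next we show that $\mathcal S$ is regular. Write $K=K_\gamma$ and $G=(K+\lambda I)^{-1}$, and let $C_1=(d_{ij}K_{ij})_{ij}$ and $C_2=(d_{ij}^2K_{ij})_{ij}$. The first and second derivatives of $S=I-\lambda G$ are of the form $GAG$, with $A$ in the span of

$$K,\qquad C_1,\qquad KG,\qquad GC_1+C_1G,\qquad C_2-2C_1GC_1 . \tag{17}$$

For two parameters, richness asks for rank at least 25.

Keep the $d_{ij}$ fixed, but let $K$ be any complex symmetric matrix with unit diagonal. Multiply the matrices (17) by $\det(K+\lambda I)$, so that they become polynomial in $(\lambda,K)$. The pairs $(\lambda,K)$ at which some nontrivial combination has rank below 25 form an algebraic set $\mathcal E$, because the coefficients range over a projective space.

We exhibit a point $(1,K)\notin\mathcal E$. Let $K_{2b-1,2b}=K_{2b,2b-1}=c_b\in(0,1)$ for $b=1,\dots,17$, and let all other off-diagonal entries vanish. In terms of the standard basis, the 34 vectors $e_{2b-1}\pm e_{2b}$ are common eigenvectors of the matrices (17). With $c=\pm c_b$ and $d_b=d_{2b-1,2b}$, the five eigenvalues, multiplied by $2+c$, form the vector

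$$\omega_b(c)=(2,0,1,0,0)+c\,(3,2d_b,1,2d_b,2d_b^2)+c^2(1,d_b,0,0,-d_b^2).$$

Take any five blocks, numbered $1,\dots,5$ for convenience. In $\det(\omega_1(c_1),\dots,\omega_5(c_5))$, the monomial $c_1^2c_2^2c_3^2c_4$ has coefficient

$$\pm2d_4(d_1-d_2)(d_1-d_3)(d_2-d_3)\ne0 .$$

For generic $c_1,\dots,c_{17}$, therefore, any five of the $\omega_b(c_b)$ are linearly independent, and so are any five of the $\omega_b(-c_b)$. A nontrivial combination of (17) then annihilates at most eight of the 34 eigenvectors, and has rank at least 26.

It follows that some polynomial $\Xi$ vanishes on $\mathcal E$ and has $\Xi(1,\cdot)\not\equiv0$. By the assumption on the $d_{ij}$, distinct monomials in the entries of $K_\gamma$ above the diagonal are distinct exponentials in $\gamma$. Hence $\Xi(\lambda,K_\gamma)$ is a nonzero analytic function of $(\lambda,\gamma)$. Off its zero set we have a rich patch. The zero set itself is a countable union of analytic curves and points. So $\mathcal S$ is of type (II), and Theorem 6 applies. ■

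## 3 Conclusion

Every strictly increasing function of the norm leads to a kernel expansion, but for a Gram matrix with two distinct nonzero eigenvalues only the quadratic ones lead to an admissible least squares estimator. The cause is the curvature of the ridge path, and the same obstruction affects any rule that selects from a regular family without segments. An estimator that adapts to the data and is admissible has to leave such a family, for example by averaging its members as in (8).

The results have limits. The better estimator is obtained from Brown's theorem, so we neither construct it nor bound the size of its gain, and it may depend on the noise variance. The error is measured at the training inputs or in the norm of $H_k$. Whether a comparable criterion holds when the variance is unknown remains open.
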